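# Learning Globally Optimal Prices in Betting Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A bookmaker offers prices on a binary event to a stream of Kelly bettors and sees only what they stake. Zhu, Soen, Cheung and Xie (2024) obtained $O(\sqrt T)$ regret against a *local* maximum of the profit, under regularity conditions that also force each bettor's wealth to be known. We compete with the *global* maximum and drop these conditions. When beliefs and bounded, hidden wealths have an arbitrary joint distribution, the minimax regret is $\Theta(\sqrt T\log T)$. With known wealth it is $\Theta(\sqrt T)$. Against an arbitrary fixed sequence of bettors we obtain $O(\sqrt T\log^{3/2}T)$. The main idea is to split each observed stake into layers whose noise shrinks faster than their dimension grows.

## 1. Introduction

A bookmaker who raises a price earns more on each dollar staked and attracts fewer dollars. Two things make this trade-off hard to learn. Profit can have many peaks, and a stake does not identify a belief, since a rich, hesitant bettor may stake as much as a poor, confident one. This raises three questions. Can the bookmaker compete with the highest peak, whatever the beliefs are? What does hidden wealth cost? Must bettors come from a fixed population?

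**Related work.** We use the model of Zhu et al. (2024). Their main result for unfair odds (Theorems 4.3–4.5 and Corollary 4.7) gives stochastic approximation $O(\sqrt T)$ regret against a local maximiser. It requires a differentiable belief density with full support, finitely many critical points and a known mean wealth, and its constants depend on the distribution. Convergence to an inferior peak means linear regret against the optimum. Bhatt et al. (2025) and Tal and Sabag (2025) solve a different bookmaking problem, whose objective is the worst-case payout.

General pricing methods give global guarantees at slower rates. For multimodal revenue with $s$-smooth demand, the minimax regret is $\widetilde\Theta(T^{(s+1)/(2s+1)})$ (Wang et al., 2021; Gong et al., 2026). The rate $\widetilde O(\sqrt T)$ is known for smooth rewards with finitely many nondegenerate maxima (Auer et al., 2007). In market making, trade indicators alone give the rate $T^{2/3}$ (Cesa-Bianchi et al., 2024). This improves to $\widetilde O(\sqrt T)$ when i.i.d. valuations inside the spread are revealed (Maran and Restelli, 2026; Vischi et al., 2026). Our main theorem needs no smoothness, no condition on the maxima and no revealed beliefs.

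Several of our tools are borrowed: polynomial approximation of a step (see Eremenko and Yuditskii, 2007), optimal design (Kiefer and Wolfowitz, 1960), log-determinant exploration (Foster et al., 2020), and the relation between curve length and random zeros (Edelman and Kostlan, 1995). Cesa-Bianchi et al. (2017) used multiscale arguments under other forms of partial feedback.

**Our contributions.** Table 1 lists the results. The main one is the exact rate in the third row. The second row shows that, once wealth is hidden, $O(\sqrt T)$ global regret is impossible even if wealth is independent of belief and its distribution is known.

| Bettors | Zhu et al. (2024) | Upper bound here | Lower bound here |
|---|---|---|---|
| i.i.d., known wealth | $O(\sqrt T)$, local, regular beliefs | $\sqrt T$ | $\sqrt T$ |
| i.i.d., hidden independent wealth | – | $\sqrt T\log T$ | $\sqrt{T\log T}$ |
| **i.i.d., any joint law** | – | $\sqrt T\log T$ | $\sqrt T\log T$ |
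| Any fixed sequence | – | $\sqrt T\log^{3/2}T$ | $\sqrt T\log T$ |

*Table 1. Order of the expected regret under unfair odds. All our bounds are against the global optimum.*

## 2. Betting Markets

An event has outcomes A and B, and the bookmaker gives A probability $g\in(0,1)$. The horizon $T\ge16$ is known. We write $C$ for absolute constants that may change between occurrences. Proofs are in the appendix.

### 2.1. Kelly bettors

Bettor $t$ has belief $p_t\in[0,1]$ in A and wealth $w_t\in[0,1]$. Any other known bound on wealth only rescales the results. At prices $(a,b)\in(0,1]^2$ with $a+b\ge1$, the Kelly (1956) stakes are

$$v_t^A(a)=w_t\frac{(p_t-a)_+}{1-a},\qquad v_t^B(b)=w_t\frac{(1-p_t-b)_+}{1-b},$$

with stake zero at price 1. At most one stake is positive. After posting $(a_t,b_t)$, the bookmaker observes the two stakes and nothing else.

### 2.2. The bookmaker: profit and regret

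Averaged over the outcome, the profit from bettor $t$ is

$$r_t(a,b)=\Big(1-\frac ga\Big)v_t^A(a)+\Big(1-\frac{1-g}b\Big)v_t^B(b).$$

For i.i.d. bettors, let $u=\mathbb E r_t$ and $u^\star=\sup u$. Following Zhu et al., define

$$\mathrm{Regret}(T)=Tu^\star-\sum_{t\le T}u(a_t,b_t),\qquad \mathrm{Regret}^{\rm adv}(T)=\sup_{a,b}\sum_{t\le T}r_t(a,b)-\sum_{t\le T}r_t(a_t,b_t).$$

**Reduction to one side.** A price $a<g$ earns no more than $a=g$, and likewise for $b<1-g$. All pairs with $a\ge g$ and $b\ge1-g$ are feasible. For upper bounds we can therefore run one learner on each side and add their regrets. We describe side A, writing

$$m(a)=1-g/a,\qquad r_t(a)=m(a)v^A_t(a)\in[0,1],\qquad u(a)=\mathbb E r_t(a).$$

**Reduction to a grid.** Let $N=\lceil\sqrt T\rceil$ and

$$\mathcal A=\Big\{\frac g{1-i/N}:\ i=0\ \text{ or }\ i\in\mathbb N,\ i\le N(1-g)-1\Big\}.$$

This grid has at most $N$ points. Either $\mathcal A=\{g\}$, or $1-a\ge1/N$ throughout $\mathcal A$. Each $a\in[g,1)$ has a grid price $a'\le a$ with $m(a')\ge m(a)-2/N$. Stakes decrease with the price, so $r_t(a')\ge r_t(a)-2/N$ for every bettor. Restricting to $\mathcal A$ thus costs at most $2\sqrt T$.

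## 3. Information in Bets

The function $r_t$ has a kink at the unknown point $p_t$. Near that point the stake is small, so the fine detail of the profit curve is carried by small stakes, which have little noise. The first lemma makes this precise. Put $J=\lceil\log_2T\rceil$ and $\eta=T^{-3}$.

**Lemma 3.1.** *There are an integer $D\le C\log^2T$, polynomials $\psi_1,\dots,\psi_J$, and linear spaces $V_1,\dots,V_J$ of functions on $\mathcal A$, depending only on $g$ and $T$, with the following properties. For every bettor, the layers $r_{t,j}(a)=m(a)\psi_j(v^A_t(a))$ satisfy:*

1. *$|r_{t,j}|\le2^{1-j}$ and $|r_t-\sum_jr_{t,j}|\le1/T$ on $\mathcal A$;*
2. *$r_{t,j}$ is within $\eta$ of $V_j$ in the maximum norm.*

*Moreover, $V_j$ contains the constants and has dimension at most $2^jD$. Each of its members has at most $2^jD$ strict sign changes between neighbouring grid prices.*

The bookmaker can compute every $r_{t,j}(a_t)$ from the observed stake. Layer $j$ is thus nearly a linear model with dimension $O(2^jD)$ and variance $O(4^{-j})$.

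**Designs.** Let $\phi_j(a)$ list a basis of $V_j$ evaluated at $a$. A distribution $\mu$ on $\mathcal A$ is a *design* if every matrix $\Sigma_j(\mu)=\sum_a\mu(a)\phi_j(a)\phi_j(a)^\top$ is invertible. The uniform distribution is one. Define

$$\Gamma_{j,\mu}(a)=\phi_j(a)^\top\Sigma_j(\mu)^{-1}\phi_j(a),\qquad \Gamma_\mu=\frac1D\sum_j2^{-3j/2}\Gamma_{j,\mu},$$

$$\Phi(\mu)=\frac1D\sum_j2^{-3j/2}\log\det\Sigma_j(\mu).$$

The function $\Phi$ is concave with gradient $\Gamma_\mu$, and $\Gamma_\mu(a)$ is convex in $\mu$. Since $\langle\mu,\Gamma_{j,\mu}\rangle=\dim V_j$, we have $\langle\mu,\Gamma_\mu\rangle\le3$.

For any $U:\mathcal A\to\mathbb R$ and $\epsilon>0$, a maximiser $\mu$ of $\langle\mu,U\rangle+\epsilon\Phi(\mu)$ is a design. Its first-order condition gives

$$U(a)+\epsilon\Gamma_\mu(a)\le\langle\mu,U\rangle+3\epsilon\qquad\text{for all }a\in\mathcal A.\tag{1}$$

The next lemma controls estimation error on $O(D)$ groups of prices, with no union bound over the grid.

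**Lemma 3.2.** *Fix a design $\mu$ and $n\le T$. Post each price $a$ to $\lceil n\mu(a)\rceil$ fresh i.i.d. bettors. Fit layer $j$ by least squares in $V_j$, and let $\widehat u$ be the sum of the fits. There are a partition of $\mathcal A$ into at most $5D$ cells, computable from $(\mu,n)$, and random variables $Z_c$ with $\mathbb EZ_c^2\le C$, such that for every cell $c$ and every $a\in c$,*

$$|\widehat u(a)-u(a)|\le Z_c\sqrt{D\,\Gamma_\mu(a)/n}+1/T.$$

## 4. Online Learning under Stochastic Arrivals

**Setting.** The pairs $(p_t,w_t)$ are i.i.d. from an unknown law on $[0,1]^2$. The law may have atoms, and wealth may depend on belief.

**Screen and Replay (SR).** Maximising an estimate favours the cells whose profit was overestimated. Algorithm 1 corrects this by keeping, for each cell, an account of forecast minus realised profit, and penalising the cell by the account's running maximum. It then replays its average design, so that the next estimate uses prices fixed in advance.

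> **Algorithm 1: Screen and Replay**
>
> Start with forecast $h_0\equiv0$ and the single cell $\mathcal A$. For epochs $k=0,1,\dots$, set $n_k=2^kD$ and $\epsilon_k=2^{-k/2}$.
>
> 1. Set $S_c=\theta_c=0$ for every current cell $c$.
> 2. *Screen.* In each of $n_k$ rounds:
>    - Let $U_t(a)=h_k(a)-\theta_c$ for $a\in c$.
>    - Choose $\mu_t$ maximising $\langle\mu,U_t\rangle+\epsilon_k\Phi(\mu)$, and post $a_t\sim\mu_t$.
>    - For the cell $c\ni a_t$, set $S_c\leftarrow S_c+U_t(a_t)-r_t(a_t)-\epsilon_k$, then $\theta_c\leftarrow\max\{\theta_c,\epsilon_k^2S_c\}$.
> 3. *Replay.* Let $\bar\mu_k$ be the average of these $n_k$ designs. Run the experiment of Lemma 3.2 with $(\bar\mu_k,n_k)$ to obtain $\widehat u$ and the new cells.
> 4. Let $h_{k+1}$ be $\widehat u-\epsilon_k\Gamma_{\bar\mu_k}/4$, clipped to $[0,1]$.

**Convergence.** Let $a^\circ$ maximise $u$ on $\mathcal A$. For the analysis, we let the algorithm continue past round $T$. Each average design is both nearly optimal and informative about $a^\circ$.

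**Theorem 4.1.** *For every epoch with $n_k\le T$,*

$$G_k:=\mathbb E\big[u(a^\circ)-\langle\bar\mu_k,u\rangle+\epsilon_k\Gamma_{\bar\mu_k}(a^\circ)\big]\le C\epsilon_k .$$

The proof has three steps. First, a cell's penalty barely exceeds its forecast error. Second, the accounts convert (1) into a bound on true profit. Third, Lemma 3.2 gives a contracting recursion for $G_k$.

**Regret.** Summing over epochs gives our main upper bound.

**Theorem 4.2.** *For every $g$ and every joint law of belief and wealth, Algorithm 1 run on both sides satisfies*

$$\mathbb E\,\mathrm{Regret}(T)\le C\sqrt T\log T.$$

**Known wealth.** Theorem 4.3 of Zhu et al. assumes that no stake exceeds an estimate $\overline W_t$, which its proof takes to be $\mathbb Ew_t$. Beliefs there have full support and are independent of wealth. A bettor with belief near 1 stakes nearly all their wealth, so these assumptions imply $w_t\le\mathbb Ew_t$, and hence $w_t=\overline W_t$, almost surely. In that case the logarithm can be removed.

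**Proposition 4.3.** *If the wealth behind each positive stake is known, there is an algorithm that, for every joint law, satisfies*

$$\mathbb E\,\mathrm{Regret}(T)\le C\sqrt T,\qquad \mathbb E\,u(a_T,b_T)\ge u^\star-C/\sqrt T.$$

This uses a standard elimination argument, like those of Cesa-Bianchi et al. (2015) and Maran and Restelli (2026). We include it to show that the rate of Zhu et al. holds against the global optimum under their own hypotheses.

## 5. Online Learning under Adversarial Arrivals

**Setting.** The sequence $(p_t,w_t)_{t\le T}$ is now arbitrary and fixed before play.

**Layered exponential weights.** We apply the linear bandit estimator (see Bubeck et al., 2012) to each layer. We clip the sum and offset the resulting bias with a variance bonus, in the spirit of Bartlett et al. (2008).

> **Algorithm 2: Layered Exponential Weights**
>
> Set $\beta=\sqrt{\log N/(DT)}$ and $\gamma=\beta D$. If $\gamma>1/2$, always post $g$. Otherwise let $\mu^\circ$ maximise $\Phi$. In round $t$:
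>
> 1. Let $\rho_t(a)\propto\exp(\beta\sum_{s<t}y_s(a))$, and post $a_t\sim\mu_t=(1-\gamma)\rho_t+\gamma\mu^\circ$.
> 2. Set $\widehat r_t(a)=\sum_j\phi_j(a)^\top\Sigma_j(\mu_t)^{-1}\phi_j(a_t)\,r_{t,j}(a_t)$.
> 3. Set $y_t(a)=\min\{\widehat r_t(a),1/\beta\}+3\gamma\Gamma_{\mu_t}(a)$.

**Theorem 5.1.** *For every $g$ and every sequence of bettors, Algorithm 2 run on both sides satisfies*

$$\mathbb E\,\mathrm{Regret}^{\rm adv}(T)\le C\sqrt T\log^{3/2}T.$$

## 6. Lower Bounds

The following bounds apply to every algorithm, including those that coordinate the two sides or post loss-making prices to gain information.

**Theorem 6.1.** *For each $g\in(0,1)$ there are $c_g>0$ and $T_g$ such that, for every $T\ge T_g$ and every algorithm:*

1. *some joint law gives $\mathbb E\,\mathrm{Regret}(T)\ge c_g\sqrt T\log T$;*
2. *some law with independent belief and wealth, and a fixed, known wealth distribution, gives $\mathbb E\,\mathrm{Regret}(T)\ge c_g\sqrt{T\log T}$;*
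3. *some law with $w_t\equiv1$ gives $\mathbb E\,\mathrm{Regret}(T)\ge c_g\sqrt T$.*

We start from a population whose profit is constant over all high prices. We then use order $\log T$ dyadic ranges of $1-a$. In each range, dependence between wealth and belief lets us hide a gain at any of order $\log T$ locations. The bookmaker effectively faces order $\log^2T$ arms.

**Corollary 6.2.** *For each $g$, the minimax expected regret over all joint laws is $\Theta(\sqrt T\log T)$.*

For i.i.d. bettors, $\mathbb E\,\mathrm{Regret}^{\rm adv}(T)\ge\mathbb E\,\mathrm{Regret}(T)$. Part 1 therefore also gives the last lower bound in Table 1.

## 7. Conclusion

Stakes alone let a bookmaker learn globally optimal prices without any regularity in the bettor population. In the worst case, hiding wealth multiplies the regret by a factor of order $\log T$.

Our guarantees hold in expectation and concern unfair odds, and we have not optimised constants. Open directions include (i) closing the $\sqrt{\log T}$ gaps for independent wealth and for adversarial arrivals; (ii) markets with more than two outcomes; and (iii) other staking rules.

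## Impact Statement

This work is theoretical. Better pricing can increase bettors' losses, and our results suggest that concealing wealth gives bettors little protection against a bookmaker who learns.

---

# Supplementary Material

Throughout, $\mathsf T_n$ is the Chebyshev polynomial of degree $n$.

## A. Proof of Lemma 3.1

### Step 1: Polynomials that nearly ignore negative arguments

Fix $1\le j\le J$. Set $\delta=2^{-j-1}$ and $n=\lceil\delta^{-1}\log_2(8/(\delta\eta))\rceil$, and let

$$\lambda(z)=\mathsf T_n\big(1+(\delta^2-z^2)/2\big)^2.$$

For $\delta\le|z|\le2$ the argument lies in $[-1,1]$, so $\lambda(z)\le1$. For $|z|\le\delta/2$ it is at least $1+3\delta^2/8$. Since $\mathsf T_n(x)\ge\frac12(x+\sqrt{x^2-1})^n$ for $x\ge1$, such $z$ satisfy

$$\lambda(z)\ge\tfrac14(1+\delta/2)^{2n}\ge\tfrac142^{n\delta}.$$

Hence $\int_{-2}^2\lambda\ge2/\eta$.

The polynomial $H_j(y)=\int_{-2}^{y-\delta}\lambda\big/\int_{-2}^2\lambda$ therefore maps $[-1,1]$ into $[0,1]$. It is at most $\eta$ on $[-1,0]$ and at least $1-\eta$ on $[2^{-j},1]$. Put $\Pi_j(y)=yH_j(y)$ and $\Pi_0=0$. For $0\le j\le J$,

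$$0\le y-\Pi_j(y)\le2^{-j}\ \text{ on }[0,1],\qquad-\eta\le\Pi_j(y)\le0\ \text{ on }[-1,0].$$

Define $\psi_j=\Pi_j-\Pi_{j-1}$. Its degree is at most $d_j=2^j\lceil C\log T\rceil$. The first inequality and telescoping give property 1. Since $\psi_j(0)=0$, the second gives

$$|\psi_j(y_+)-\psi_j(y)|\le\eta\quad\text{on }[-1,1].\tag{2}$$

### Step 2: The spaces

Divide the prices into blocks $\{a:2^k\le1/(1-a)<2^{k+1}\}$. The grid meets at most $1+\log_2N$ blocks. Let $V_j$ consist of the functions that on each block have the form

$$\frac{R(a)}{a(1-a)^{d_j}},\qquad\deg R\le d_j+1,$$

where $R$ may differ between blocks. This space contains the constants. Its dimension, and the number of strict sign changes of any member, are at most $(1+\log_2N)(d_j+2)$. This is at most $2^jD$ for a suitable integer $D\le C\log^2T$.

Fix a bettor and a block $k$, and put $q=1-p_t$. If $q2^k\ge1$, the stake and all layers vanish on the block. Otherwise $y(a)=w_t(1-q/(1-a))$ lies in $[-1,1]$ on the block, and $v_t^A=y_+$. The function $m(a)\psi_j(y(a))$ has the required form, and by (2) it is within $\eta$ of $r_{t,j}$. This proves property 2. ∎

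## B. Proof of Lemma 3.2

### Step 1: Bias and noise

Let $a_1,\dots,a_{n'}$ be the posted prices, where $n'\le n+N\le2T$. Their Gram matrix $\Lambda_j=\sum_i\phi_j(a_i)\phi_j(a_i)^\top$ dominates $n\Sigma_j(\mu)$. The fit of layer $j$ is

$$\widehat u_j(a)=\sum_i\omega_{j,i}(a)\,r_{i,j}(a_i),\qquad\omega_{j,i}(a)=\phi_j(a)^\top\Lambda_j^{-1}\phi_j(a_i),$$

and $\|\omega_j(a)\|_2^2=\phi_j(a)^\top\Lambda_j^{-1}\phi_j(a)\le\Gamma_{j,\mu}(a)/n$.

Least squares reproduces $V_j$, so the entries of $\omega_j(a)$ sum to one. By convexity, $u_j=\mathbb Er_{t,j}$ is within $\eta$ of $V_j$. The bias of $\widehat u_j(a)$ is thus at most

$$2\eta\|\omega_j(a)\|_1\le2\eta\sqrt{2T}\,\|\omega_j(a)\|_2\le2^{-j}\|\omega_j(a)\|_2.$$

Let $e_j(a)=\omega_j(a)/\|\omega_j(a)\|_2$ and $X_j(a)=\sum_ie_{j,i}(a)(r_{i,j}(a_i)-u_j(a_i))$. Then

$$|\widehat u_j(a)-u_j(a)|\le\sqrt{\Gamma_{j,\mu}(a)/n}\,\big(|X_j(a)|+2^{-j}\big).\tag{3}$$

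### Step 2: The cells

Let $\xi$ be a standard Gaussian vector in $\mathbb R^{n'}$. The function $a\mapsto\langle\xi,\omega_j(a)\rangle$ belongs to $V_j$, so it changes sign at most $2^jD$ times. The probability of a change between neighbours $a,a'$ equals the angle between $e_j(a)$ and $e_j(a')$, divided by $\pi$. Taking expectations shows that the polygon through the points $e_j(a)$, in increasing order of $a$, has length at most $\pi2^jD$.

Let $\ell_j(a)$ be its length up to $a$. Define the cells as the level sets of $\lfloor\sum_j4^{-j}\ell_j(a)\rfloor$. There are at most $\pi D+1\le5D$ of them. Each $\ell_j$ is nondecreasing, so it varies by less than $4^j$ on a cell.

### Step 3: The error on one cell

Split a cell $c$ according to $\lfloor\ell_j\rfloor$. This gives at most $4^j+1$ runs of consecutive prices, each with polygon length less than one.

The observations of layer $j$ are independent and bounded by $2^{1-j}$. By Hoeffding's inequality, a centred linear combination with coefficient vector $e$ has $L^{2j}$ norm at most $C2^{-j}\sqrt j\,\|e\|_2$. On a run, $\max|X_j|$ is at most its first absolute value plus the sum of its absolute increments. By Minkowski's inequality, this has $L^{2j}$ norm at most $C2^{-j}\sqrt j$.

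Taking the maximum over runs costs a factor $(4^j+1)^{1/(2j)}\le3$. Hence $M_{j,c}=\max_{a\in c}|X_j(a)|+2^{-j}$ satisfies $\mathbb EM_{j,c}^2\le Cj4^{-j}$.

Set $Z_c=(\sum_j2^{3j/2}M_{j,c}^2)^{1/2}$, so that $\mathbb EZ_c^2\le C\sum_jj2^{-j/2}\le C$. Sum (3) over $j$, apply Cauchy–Schwarz, and use $|u-\sum_ju_j|\le1/T$. ∎

## C. Proofs for Section 4

### C.I. Proof of Theorem 4.1

In Steps 1 and 2, condition on the history before epoch $k$ and write $\epsilon=\epsilon_k$. Let $E_c=\max_{a\in c}(h_k(a)-u(a))_+$, and let $\bar\theta_c$ be the final value of $\theta_c$ in this epoch.

**Step 1: Penalties are small.** The penalty $\theta_c$ is nondecreasing and always at least $\epsilon^2S_c$. Since $U_t\le1$ and $r_t\ge0$, it grows by at most $\epsilon^2$ per round.

Let $\tau$ be the first time, possibly the start of the epoch, at which $\theta_c\ge E_c$. If there is no such time, $\bar\theta_c<E_c$. Otherwise $\theta_c\le E_c+\epsilon^2$ at time $\tau$, and $U_t\le u$ on $c$ afterwards. Therefore

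$$\bar\theta_c\le E_c+\epsilon^2+\epsilon^2\max_{t\ge\tau}W_t,\qquad W_t=\sum_{\tau<s\le t}\mathbf 1\{a_s\in c\}\big(u(a_s)-r_s(a_s)-\epsilon\big).$$

As $r_s\in[0,1]$, Hoeffding's lemma makes $\exp(8\epsilon W_t)$ a supermartingale. Ville's inequality gives $\mathbb P(\max W_t\ge x)\le e^{-8\epsilon x}$, so $\mathbb E\max W_t\le1/(8\epsilon)$. Since $\epsilon\le1$,

$$\mathbb E\bar\theta_c\le E_c+2\epsilon.\tag{4}$$

**Step 2: From forecasts to profit.** At the end of screening,

$$\sum_t\big(U_t(a_t)-r_t(a_t)-\epsilon\big)=\sum_cS_c\le\epsilon^{-2}\sum_c\bar\theta_c.$$

There are at most $5D$ cells and $n_k\epsilon^2=D$. Thus (4) gives

$$\mathbb E\,\frac1{n_k}\sum_t\langle\mu_t,U_t-u\rangle\le11\epsilon+\frac1D\sum_cE_c.$$

Let $c^\circ$ be the cell containing $a^\circ$. Average (1) at $a^\circ$ over the screening rounds. Use $U_t(a^\circ)\ge h_k(a^\circ)-\bar\theta_{c^\circ}$, the convexity of $\Gamma_\mu$ in $\mu$, and (4). Removing the conditioning yields

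$$G_k\le\mathbb E\Big[u(a^\circ)-h_k(a^\circ)+E_{c^\circ}+\frac1D\sum_cE_c\Big]+16\epsilon_k.\tag{5}$$

In particular $G_0\le17$.

**Step 3: Contraction.** Let $k\ge1$. Condition on the history before the replay of epoch $k-1$, which fixes $\bar\mu_{k-1}$ and the cells of epoch $k$. Apply Lemma 3.2 with $Z_c\sqrt\Gamma\le Z_c^2+\Gamma/4$ and $1/T\le\epsilon_{k-1}$. On each cell $c$,

$$h_k-u\le\epsilon_{k-1}(Z_c^2+1),\qquad u-h_k\le\epsilon_{k-1}\big(Z_c^2+1+\tfrac12\Gamma_{\bar\mu_{k-1}}\big).$$

Clipping preserves these bounds because $u\in[0,1]$. Substituting into (5) gives

$$G_k\le\tfrac12\epsilon_{k-1}\mathbb E\,\Gamma_{\bar\mu_{k-1}}(a^\circ)+C\epsilon_k\le\tfrac12G_{k-1}+C\epsilon_k.$$

Hence $G_k/\epsilon_k\le2^{-1/2}G_{k-1}/\epsilon_{k-1}+C$, and these ratios are bounded. ∎

### C.II. Proof of Theorem 4.2

Each side loses at most 1 per round, so the claim is immediate if $D>T$. Otherwise the epochs with $n_k\le T$ cover the horizon, because the last of them has length at least $2n_k>T$.

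Against $a^\circ$, screening in epoch $k$ costs at most $n_kG_k$ in expectation, and replay costs at most $n_kG_k+N$. These losses are nonnegative, so counting rounds beyond $T$ can only increase them. Adding the cost of the grid, each side has expected regret at most

$$2\sqrt T+\sum_{k:\,n_k\le T}\big(C\sqrt{Dn_k}+N\big)\le C\sqrt T\log T.\qquad∎$$

### C.III. Proof of Proposition 4.3

Let $p'_t=p_t$ with probability $w_t$, and $p'_t=0$ otherwise. Then

$$u(a)=\frac{m(a)}{1-a}\int_a^1\mathbb P(p_t'>y)\,dy.\tag{6}$$

A positive stake now reveals both $w_t$ and $p_t$. After posting $a$, the bookmaker can therefore simulate $\mathbf 1\{p'_t>y\}$ for all $y\ge a$.

Start with all of $\mathcal A$ active. For each $k\ge0$ with $2^k\le T$, post the smallest active price for $2^k$ rounds. Estimate $u$ at all active prices by substituting this epoch's empirical tail into (6). Keep the prices whose estimate is within $2\delta_k$ of the best, where $\delta_k^2=2^{-k}\log(2T/2^k)$. Put $\delta_{-1}=1$.

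The empirical distribution function of $n$ i.i.d. samples has uniform error above $\delta$ with probability at most $2e^{-2n\delta^2}$ (Massart, 1990). So epoch $k$ *fails*, meaning that some active estimate has error above $\delta_k$, with probability at most $2^k/T$.

If no epoch before $k$ fails, then $a^\circ$ is active at the start of epoch $k$, and every price used from then on loses at most $4\delta_{k-1}$ against it. Splitting by the first failure bounds the expected regret against $a^\circ$ by

$$\sum_k4\delta_{k-1}\big(2^k+T\cdot2^k/T\big)\le C\sum_k\sqrt{2^k\log(4T/2^k)}\le C\sqrt T.$$

Round $T$ lies in epoch $k'=\lfloor\log_2T\rfloor$. Its expected loss is at most $4\delta_{k'-1}+\sum_k4\delta_{k-1}2^k/T\le C/\sqrt T$. The grid adds at most $2/N$ per round. ∎

## D. Proof of Theorem 5.1

If $\gamma>1/2$, then $T\le2\sqrt{DT\log N}$ and the claim is immediate. Assume $\gamma\le1/2$, which implies $1/\beta\le T$. Equation (1) with $U=0$ gives $\Gamma_{\mu^\circ}\le3$. Since $\mu_t\ge\gamma\mu^\circ$ and $\rho_t\le2\mu_t$,

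$$\Gamma_{\mu_t}\le3/\gamma,\qquad\langle\rho_t,\Gamma_{\mu_t}\rangle\le6.$$

Write $\mathbb E_t$ for expectation given the past, and let $K_j=\phi_j(a)^\top\Sigma_j(\mu_t)^{-1}\phi_j(a_t)$. Then $\mathbb E_tK_j^2=\Gamma_{j,\mu_t}(a)\le3T\,2^{3j/2}$, and $\mathbb E_t[K_jf(a_t)]=f(a)$ for every $f\in V_j$. Taking $f=1$ shows $\Gamma_{j,\mu_t}\ge1$. Lemma 3.1 now gives

$$|\mathbb E_t\widehat r_t(a)-r_t(a)|\le\frac1T+2\eta\sum_j\sqrt{\Gamma_{j,\mu_t}(a)}\le\frac CT.$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbb E_t\widehat r_t(a)^2\le\Big(\sum_j2^{1-j}\sqrt{\Gamma_{j,\mu_t}(a)}\Big)^2\le10D\,\Gamma_{\mu_t}(a).$$

Because $(x-1/\beta)_+\le\beta x^2/4$, the bonus covers the expected amount removed by clipping. The bonus is also at most 9. Hence

$$\mathbb E_ty_t(a)\ge r_t(a)-\frac CT,\qquad\mathbb E_t\langle\rho_t,y_t\rangle\le\langle\rho_t,r_t\rangle+18\gamma+\frac CT,\qquad\mathbb E_t\langle\rho_t,y_t^2\rangle\le CD.$$

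We have $\beta y_t\le10$, and $e^x\le1+x+Cx^2$ for all $x\le10$. Telescoping the logarithm of the total weight gives, for each $a\in\mathcal A$,

$$\sum_ty_t(a)-\sum_t\langle\rho_t,y_t\rangle\le\frac{\log N}\beta+C\beta\sum_t\langle\rho_t,y_t^2\rangle.$$

Take expectations at the best grid price. Playing $\mu_t$ in place of $\rho_t$ costs at most $\gamma$ per round, and the grid costs $2\sqrt T$. The total is at most $C\sqrt{DT\log N}\le C\sqrt T\log^{3/2}T$. ∎

## E. Proof of Theorem 6.1

Here $c_g,C_g>0$ depend only on $g$, and $T$ is sufficiently large in terms of $g$.

### Step 1: A population with flat profit

Reparametrise prices by $x=x(a)=(a-g)/(1-a)$, so that $m(a)=(1-g)x/(x+g)$. To each $(s,z)\in[0,1]^2$ associate the bettor

$$w=\frac{s+z}2,\qquad p=\frac{s+gz}{s+z},$$

with $w=0$ and $p=g$ at the origin. Then $p\ge g$ and $v^A=(s-xz)_+/2$. If $z>0$, then $x(p)=s/z$.

Let $P_0$ put mass $1/8$ uniformly on the edge $z=0$, mass $3g/8$ uniformly on the square, and the remaining mass, at least $1/2$, at the origin. For $x>0$, the mean of $(s-xz)_+$ over the square is $(1-(1-x)_+^3)/(6x)$. The profit on side A is therefore

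$$\frac{1-g}{32}\Big(1-\frac{g(1-x)_+^3}{x+g}\Big),$$

which is constant and maximal for $x\ge1$. Side A earns at most zero for $a\le g$ and for $a=1$. Side B earns at most zero everywhere, with equality for $b\ge1-g$.

Define $a_0$ by $x(a_0)=1/2$. Call $(a,b)$ *regular* if $a_0\le a<1$ and $b\ge1-a_0$. At an irregular pair, one side falls at least $c_g$ below its maximum. For side A this follows from the preceding paragraph. For $b<1-a_0$, both the loss per dollar and the expected stake on B exceed their positive values at $1-a_0$.

### Step 2: A testing argument

We adapt the lower-bound argument of Auer et al. (2002).

**Lemma E.1.** *Let $Q_0$ be a law whose profit on each side is a fixed positive multiple of that of $P_0$. Let $\kappa,M>0$ and $I\ge1$ depend only on $g$. Suppose $16M/\kappa^2\le K\le\log^2T$, and set $\epsilon=\sqrt{K/(16IT)}$. Let $Q_1,\dots,Q_K$ be laws, and write $u_i$ for the total profit under $Q_i$. Assume:*

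- *(a) $|dQ_i/dQ_0-1|\le\epsilon T^{1/10}$.*
- *(b) At each regular pair there are numbers $f_i\ge0$ with $u_i\le u_0+\epsilon f_i$ and $\sum_if_i^2\le M$.*
- *(c) At each regular pair, the laws $O_i$ of one observation satisfy $\sum_i\mathrm{KL}(O_0\|O_i)\le I\epsilon^2$.*
- *(d) $u_i^\star\ge u_0^\star+\kappa\epsilon$.*

*Then every algorithm has expected regret at least $c_g\sqrt{KT}$ under one of $Q_0,\dots,Q_K$.*

*Proof.* We may assume that the regret under $Q_0$ is below $\epsilon T$. The expected number of irregular rounds under $Q_0$ is then at most $C_g\epsilon T$. By (a), each contributes at most $2\epsilon^2T^{1/5}$ to the divergence from any $Q_i$. By the chain rule, the divergence between the laws of the whole history, averaged over $i$, is at most

$$I\epsilon^2T/K+C_g\epsilon^3T^{6/5}=1/16+o(1)\le1/8.$$

Let $N_i$ count the regular rounds with $f_i>\kappa/2$. By (b), $\sum_iN_i\le4MT/\kappa^2\le KT/4$. Pinsker's and Jensen's inequalities give $K^{-1}\sum_i\mathbb E_iN_i\le T/2$.

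At fixed prices, the profit on each side is the integral of a function of one sign. By (a), it changes by a factor $1+o(1)$, uniformly in the prices. Thus $u_i\le u_0^\star$ at every irregular pair. With (b) and (d), every round not counted by $N_i$ loses at least $\kappa\epsilon/2$ under $Q_i$. The average regret is at least $\kappa\epsilon T/4$. ∎

We will check (b) and (c) through the following criterion. Suppose (a) holds and, at each regular pair:

- bets on B have the same law under $Q_i$ and $Q_0$;
- under $Q_0$, no bet occurs with probability at least $1/2$;
- the density of $y=2v^A$ on $(0,1]$ is at least $c_g$ under $Q_0$, and changes by $\epsilon\varphi_i$ under $Q_i$.

Take $f_i=\|\varphi_i\|_{L^2(0,1)}$. Both the profit and the probability of no bet change by at most $\epsilon f_i$. Bounding KL by $\chi^2$ and using $Q_i\ge Q_0/2$ gives $\mathrm{KL}(O_0\|O_i)\le C_g\epsilon^2f_i^2$. It therefore suffices to bound $\sum_if_i^2$.

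### Step 3: Dependent wealth (part 1)

Let $n=\lfloor(\log T)/100\rfloor$. For $1\le i\le n$, put $\xi_i=1-\cos\frac{(2i-1)\pi}{2n}$ and

$$R_i(\xi)=\frac\xi n\Big(1+2\sum_{l=1}^{n-1}\mathsf T_l(1-\xi_i)\,\mathsf T_l(1-\xi)\Big)=\sum_{l=0}^n\alpha_{i,l}\,\xi^l.$$

Discrete cosine orthogonality gives

$$R_i(\xi_i)=\xi_i,\qquad\sum_iR_i(\xi)^2\le2\xi^2\quad\text{on }[0,2].\tag{7}$$

The Chebyshev recurrence gives $\sum_l|\alpha_{i,l}|\le2\cdot5^n$.

Let $h=1/(2n+4)$. Let $\omega$ be the density of $1/2$ plus a sum of $n+2$ independent uniform variables on $[0,h]$. It is $n$ times continuously differentiable and supported on $[1/2,1]$. Each derivative replaces one convolution factor by a difference quotient, so $|\omega^{(l)}|\le h^{-1}(2/h)^l$ for $l\le n$.

Index the alternatives by pairs $(i,X)$ with $\xi_i\in[1/4,1/2]$ and $X\in\{2^2,\dots,2^{n+1}\}$. Their number satisfies $n(n/10-1)\le K\le n^2$. On the unit square define the signed density

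$$\nu_{i,X}(s,z)=\mathbf 1\{s\ge z/2\}\sum_{l=0}^n\alpha_{i,l}\frac{(1-s)^l}{l!}\,X\,\omega^{(l)}(Xz).$$

Take $Q_0=P_0$. Obtain $Q_{i,X}$ by adding $\epsilon\nu_{i,X}$ and adjusting the atom at the origin to restore total mass one. For large $T$,

$$|\nu_{i,X}|\le2^{n+2}5^nh^{-1}e^{2/h}\le e^{7n}\le T^{0.07}.$$

Hence $Q_{i,X}$ is a probability law and (a) holds.

At a regular pair, bets on B come only from the region $s<z/2$, which is unchanged. The edge $z=0$ gives $y$ a density of at least $1/8$. Since $x\ge1/2$, the indicator in $\nu_{i,X}$ equals one whenever $y=s-xz>0$. Put $\xi=x/X$. Rescaling $z$ and integrating the $l$th term by parts $l$ times gives

$$\begin{aligned}\varphi_{i,X}(y)&=\sum_l\alpha_{i,l}\int\mathbf 1\{y+\xi z\le1\}\frac{(1-y-\xi z)^l}{l!}\,\omega^{(l)}(z)\,dz\\&=R_i(\xi)\int\mathbf 1\{y+\xi z\le1\}\,\omega(z)\,dz.\end{aligned}\tag{8}$$

The last integral lies in $[0,1]$ and vanishes for $\xi\ge2$. By (7),

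$$\sum_{i,X}f_{i,X}^2\le\sum_{X>x/2}2(x/X)^2\le11.$$

This proves (b) and (c).

For (d), take $b=1-g$ and $x=\xi_iX\ge1$. This pair is optimal under $Q_0$, and $m\ge(1-g)/2$. By (8), $\varphi_{i,X}$ is nonnegative, and it is at least $1/4$ for $y\le1/2$. Profit therefore increases by

$$\frac{\epsilon m}2\int_0^1y\,\varphi_{i,X}(y)\,dy\ge\frac{(1-g)\epsilon}{128}.$$

Lemma E.1 gives regret at least $c_g\sqrt T\log T$.

### Step 4: Independent wealth (part 2)

Let $F_0(dp)\propto\mathbb E_{P_0}[w\,\mathbf 1\{p\in dp\}]$. Under $Q_0$, draw the belief from $F_0$. Independently, let the wealth be zero with probability $1/2$ and uniform on $[0,1/2]$ otherwise. Profit is linear in wealth, so it is a fixed multiple of the profit under $P_0$.

The atom of $F_0$ at $p=1$ gives $y$ a density of at least $c_g$. On $[1,\infty)$, the variable $\zeta=x(p)$ has density at least

$$\frac{3g}8\int_0^{1/\zeta}\frac{(1+\zeta)z}2\,z\,dz\ge\frac g{16\zeta^2}.$$

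For $X\in\{2,2^2,\dots,2^n\}$, form $F_X$ by moving mass $\epsilon$ from the uniform law on $\zeta\in[X,2X]$ to the uniform law on $\zeta\in[4X,8X]$. Keep the wealth law unchanged. The relative change in density is at most $C_g\epsilon X$, so (a) holds. Bets on B at regular pairs are unaffected.

A bettor stakes the fraction $\tau=(\zeta-x)_+/(\zeta+1)$ of their wealth. Given $\zeta$ and $w>0$, the density of $y$ on $(0,1]$ is $e_\tau=\tau^{-1}\mathbf 1_{(0,\tau]}$, with $e_0=0$. We have $\|e_\tau-e_1\|_2^2=(1-\tau)/\tau$ for $\tau>0$, and $\|e_0-e_1\|_2^2=1$. In both cases,

$$\|e_\tau-e_1\|_2^2\le\frac{1+x}{|\zeta-x|}.$$

The average of $|\zeta-x|^{-1/2}$ over any interval of length at least $X$ is at most $3/\sqrt X$. Minkowski's inequality therefore gives $f_X\le3\sqrt{(1+x)/X}$. Also $f_X=0$ for $x\ge8X$. Since $x\ge1/2$,

$$\sum_Xf_X^2\le27x\sum_{X>x/8}X^{-1}\le432.$$

At $x=2X$, the moved mass raises its staking fraction from zero to at least $2/5$, which proves (d). Lemma E.1 with $K=n$ gives regret at least $c_g\sqrt{T\log T}$.

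### Step 5: Constant wealth (part 3)

Use the belief laws of Step 4 with $w\equiv1$. All profits are multiplied by 8, so (b) and (d) still hold with constants $M,\kappa$ depending only on $g$. Keep only the first $K=\lceil16M/\kappa^2\rceil$ values of $X$. Their likelihood ratios are $1+O_g(\epsilon)$, which gives (a), and gives (c) with $I$ depending only on $g$. Lemma E.1 yields regret at least $c_g\sqrt T$. ∎
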